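# Learning Mixed Membership Mallows Models without Separability

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a Mixed Membership Mallows Model (M4) can be learned whenever its reference rankings are locally different from one another, two at a time. The *overlap* of two rankings is the fraction of near-ties of one that are also near-ties of the other. If the K reference rankings have pairwise overlap at most c/K over a polynomial range of scales above the noise level, we recover all of them exactly. The algorithm uses two comparisons per user, runs in time polynomial in K and the number of items, and works for every mixing prior with a full-rank correlation matrix. The threshold is optimal up to the constant c, and one comparison per user is not enough. The condition is deterministic. It holds for polynomially many random rankings, for strongly correlated rankings, and for small perturbations of arbitrary rankings. The proof rests on a geometric fact: after a filter computed from the data, the nuclear norm on the span of the components is nearly the ℓ₁ norm of their coefficients.

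## 1 Introduction

We study when the shared rankings of a heterogeneous population can be recovered from a few comparisons per user. In the M4 of Ding, Ishwar and Saligrama [1], each user mixes K Mallows components over Q items, with weights drawn from an unknown prior.

The algorithm of [1] requires *approximate separability*: each component must have an ordered pair of items to which every other component gives comparatively negligible probability. This is shown in [1] to be typical for independent uniform reference rankings when Q is exponential in K. Both restrictions matter. With uniform noiseless rankings, a component has Q(Q−1)2⁻ᴷ such pairs on average. If one factor is a blend of two others, as "value" is a blend of price and quality, it has no such pair for any Q.

We look instead at the pairs about which a component is nearly indifferent. Two factors can agree on almost every comparison and still have very different near-ties.

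**Theorem 1. (Informal)** *Suppose that any two reference rankings share at most a c/K fraction of their near-ties. Then, for every full-rank prior, all reference rankings can be recovered from two comparisons per user with polynomial computation and sample complexity. This fails if c/K is replaced by 2/K, or two comparisons by one.*

**Related Work:** Table 1 lists the closest guarantees.

*Mixed Membership Ranking Models:* The model, the co-occurrence statistic and the strategy of finding extreme points by random projections come from [1] and its noiseless predecessor [2]. There the extreme points are item pairs. Here they are the components themselves, in a different convex body.

*Mixtures of Rankings:* Mixtures are the case in which each user follows one component. Mallows mixtures can be learned in polynomial time for two components [3] and for any constant number [4, 5], and in time $Q^{O(\log K)}$ under mild assumptions [6]. These algorithms observe full rankings or their top entries. Arbitrary noiseless mixtures need groups of $\lfloor\log_2K\rfloor+1$ comparisons [5], so two comparisons cannot suffice without some condition. Mixtures of logit models can be learned from comparisons under rank and incoherence conditions [7].

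*Topic Discovery without Separability:* Separability underlies the topic modeling algorithms that began with [8]. Third moments remove it for Dirichlet priors [9]. Sufficient scattering gives identifiability for general priors, through a nonconvex program [10]. Kueng and Tropp [11] recover Schur-independent components by semidefinite programming. Their components have entries exactly ±1, which excludes positive dispersion. All of these conditions involve the K components jointly.

Table 1: Guarantees for recovering ranking components.

| Method | Observation | Component | Prior | Condition |
|---|---|---|---|---|
| This paper | 2 comparisons | Mallows | General | Pairwise overlap O(1/K) |
| [1] | 2 comparisons | Mallows | General | Approximate separability |
| [4, 5] | Full ranking | Mallows | Mixture | Constant K |
| [7] | Several comparisons | Logit | Mixture | Rank and incoherence |
| [9] | 3 comparisons | Any | Dirichlet | Linear independence |

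## 2 Mixed Membership Mallows Models

Throughout, K ≥ 2 and C denotes an absolute constant. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.

**Generative model** The position of item i in a ranking σ is σ(i). Component k gives σ probability proportional to $\phi_k^{d(\sigma,\sigma_k)}$, where $\sigma_k$ is its reference ranking and d is Kendall's tau distance [12]. We assume $\phi_k\le\phi<1$ and put $L=1/(1-\phi)$.

Each of M users independently draws a probability vector θ from the prior and makes N comparisons, independent given θ. For each comparison, an unordered pair is drawn from a distribution μ, a component is drawn from θ, and the pair is ordered by a fresh ranking from that component. We assume
$$\mu_{\min}=\min_{i<j}\mu_{i,j}>0,\qquad \rho=\lambda_{\min}(R)>0,\quad\text{where } R=\mathbb E\,\theta\theta^\top .$$

**Learning problem** Given the comparisons, K and φ, we must recover the $\sigma_k$ up to relabeling and estimate the $\phi_k$. Neither the prior nor μ is known.

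**Approach – Components as Matrices** Let $S_\sigma(i,j)=\operatorname{sign}(\sigma(j)-\sigma(i))$, and let $A_k$ be the mean of $S_\sigma$ under component k. This Q×Q matrix is a centered and reshaped column of the ranking matrix of [1].

**Proposition 1.** *Let $d=\sigma_k(j)-\sigma_k(i)\ge1$. Then*

*a) $A_k(i,j)\ge(1-\phi_k)/(1+\phi_k)\ge1/(2L)$, and the first inequality is an equality if d = 1;*

*b) $1-A_k(i,j)\le2e^{-d/(2L)}$.*

Let $\alpha_k=(1,(A_k(i,j))_{i<j})$, and let $\mathcal A$ have columns $\alpha_k$. Code the outcome of a comparison as ±1. The co-occurrence matrix
$$E=\mathcal AR\mathcal A^\top\tag{1}$$
consists of the constant 1, the mean outcome for each pair, and the mean product of one user's outcomes for each two pairs. Thus N = 2 reveals the span of the $A_k$. The task is to find the right basis of this span.

## 3 Algorithm, Key Insights, and Theoretical Results

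Fix $\varepsilon=10^{-3}$, a sufficiently small absolute constant $\gamma_0>0$, and a sufficiently large absolute constant $C_0$. Put
$$\kappa=4K^2\log Q,\qquad T=\lceil C_0\log(K\log Q)\rceil .$$
An integer w is a *legal width* if $C_0K^2L\log^2Q\le w\le2^{-T-3}Q$. We write $w_t=2^tw$. Legal widths exist once $Q\ge L(K\log Q)^C$. Proofs are in the appendix.

### 3.1 Locally Distinct Reference Rankings

**Definition 1. (Overlap)** *The overlap of σ and σ′ at width v is*
$$\omega_v(\sigma,\sigma')=\frac{\#\{(i,j)\in[Q]^2:\ |\sigma(i)-\sigma(j)|<v,\ |\sigma'(i)-\sigma'(j)|<v\}}{2vQ}\in[0,1].$$
*The rankings $\sigma_1,\dots,\sigma_K$ are γ-distinct at width w if*
$$\sum_{l\ne k}\omega_{w_t}(\sigma_k,\sigma_l)\le\gamma\qquad\text{for all }k\text{ and }0\le t<T.$$
*They are **locally distinct** if they are $\gamma_0$-distinct at some legal width.*

Pairwise overlaps of at most $\gamma_0/K$ at these widths suffice. It also suffices to have overlaps of at most $(K\log Q)^{-C}$ at a *single* width v with $L(K\log Q)^C\le v\le Q/8$. This follows by taking $w=\lfloor2^{-T}v\rfloor$, since $v\omega_v$ is nondecreasing in v.

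**Local distinctness is typical, even under strong dependence** The next lemma is the counterpart of Lemma 1 in [1], with polynomial dependence on K.

**Lemma 1.** *Let $\delta\in(0,1/2)$ and $y=(K\log Q/\delta)^C$, with C large enough. In each case below, the rankings are locally distinct with probability at least 1−δ.*

*a) (Correlated scores) The items have i.i.d. score vectors in $[0,1]^K$ with uniform marginals, and $\sigma_k$ sorts the k-th score. Every two scores have a joint density p with $\int p^2\le b$, and $Q\ge bLy$. The joint law is otherwise arbitrary.*

*b) (Local perturbations) Start from any K rankings, possibly all equal. Cut each into consecutive blocks of length at least Ly, and shuffle every block uniformly and independently.*

For fixed φ, part a) allows $K=Q^{\Omega(1)}$ uniform rankings. Part b) allows all rankings to place every item within poly(K log Q) positions of a common consensus.

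As another example, give the items unobserved standard Gaussian features in the plane, and let $\sigma_k$ sort them along the direction at angle k/K. A Gaussian copula with correlation r has $\int p^2=1/(1-r^2)$, so a) applies with $b=2K^2$. Each interior direction is a positive combination of its two neighbors, so any preference it holds is shared by one of them. At zero dispersion, this model is therefore not approximately separable for any Q.

### 3.2 The Components Are Vertices of a Nuclear Norm Ball

The j-th singular value of $S_\sigma$ is about Q/j, so every dyadic band of frequencies contributes about Q to its nuclear norm. The bands near frequency Q/v describe the near-ties at width v. For locally distinct rankings these bands are nearly orthogonal, so their nuclear norms nearly add. Other bands may be highly correlated, and we must remove them without knowing the rankings.

Call a matrix X *admissible for σ* if $\|X-S_\sigma\|\le9L$ and $\|X\|_*\le2Q\log Q$. Every X with $\|X-A_k\|_F\le1$ is admissible for $\sigma_k$ (Appendix A).

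We also need a computable norm on linear maps. Let Φ be a linear map from a matrix space $\mathcal U$ to matrices of some fixed size. Define ν(Φ) as the least t for which there is a representation
$$\Phi(X)=\sum_aF_aXG_a^\top\quad(X\in\mathcal U),\qquad\sum_aF_a^\top F_a\preceq tI,\quad\sum_aG_a^\top G_a\preceq tI.\tag{2}$$
This is a semidefinite program, because all three sums are linear in $\sum_az_az_a^\top$, where $z_a=(\operatorname{vec}F_a,\operatorname{vec}G_a)$. It is a form of the completely bounded trace norm [13]. Vectors are treated as one-column matrices.

**Theorem 2.** *Given a legal width w and a K-dimensional space $\mathcal V$ of Q×Q matrices, one can compute in polynomial time an orthogonal projector Π and a number Z > 0 such that*

*a) $\|\Pi X\|_*\le Z$ for every $X\in\mathcal V$ that is admissible for some ranking.*

*Suppose also that $\mathcal V$ has a basis $H_1,\dots,H_K$, with $H_k$ admissible for $\sigma_k$, and that the $\sigma_k$ are $\gamma_0$-distinct at width w. Put $B_k=\Pi H_k/Z$ and $\mathcal U=\Pi\mathcal V$. Then*

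*b) for all $c\in\mathbb R^K$,*
$$\frac{\|c\|_1}{1+\varepsilon}\le\Big\|\sum_kc_kB_k\Big\|_*\le\|c\|_1,\qquad\Big\|\sum_kc_kH_k\Big\|_F\ge\sqrt{Qw/\kappa}\,\|c\|_1;\tag{3}$$

*c) for every linear map Φ on $\mathcal U$,*
$$\max_k\|\Phi(B_k)\|_*\le\nu(\Phi)\le(1+\varepsilon)\max_k\|\Phi(B_k)\|_*.\tag{4}$$

### 3.3 Robust Vertex Detection

By (3), the nuclear unit ball of $\mathcal U$ is nearly a cross-polytope with vertices $\pm B_k$. The distortion is a constant and the basis is unknown, so the maximizer of a random projection need not be near a vertex.

Equation (4) overcomes this: it lets us evaluate a maximum over the vertices without knowing them. We use it both to choose the law of the projection and to test the resulting point. Related ideas appear in ellipsoidal preconditioning [14], random optimization with deflation [11], and Gaussian rounding [15].

**Algorithm 1** DetectVertices

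*Input:* $\mathcal U$. Start with an empty list and repeat K times:

1. Let $q:\mathcal U\to\mathbb R^d$ be a linear surjection whose kernel is the span of the list. Maximize det W over $W\succeq0$ with $\nu(Wq)\le1$.
2. Draw $g\sim\mathcal N(0,I_d)$. Let X maximize $g^\top Wq(X)$ over $X\in\mathcal U$ with $\|X\|_*\le1$.
3. Append X to the list if it passes both tests below. Otherwise return to step 2.
   - (i) $\|X\pm X'\|_*\ge1$ for both signs and every X′ in the list.
   - (ii) For some linear functional h with h(X) = 1, the map $U\mapsto\operatorname{diag}\big(h(U),\,U-h(U)X\big)$ has $\nu\le1+10\varepsilon$.

**Lemma 2.** *Assume (3) and (4). Every appended matrix has coefficients within ℓ₁ distance 0.03 of $\pm e_k$, for an index k not found before. Each draw is accepted with probability at least $K^{-C}$.*

**Overall Algorithm** An approximate vertex places every item to within O(L) positions. This determines the entries of $A_k$ at all distant pairs, and a regression fills in the rest.

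**Algorithm 2** M4 Estimation

1. Estimate E by averaging over the users who were shown the relevant pairs as their first two comparisons. Take the span of the top K left singular vectors. Write its elements as (s(X), X), where X ranges over a space $\widehat{\mathcal V}$ of skew-symmetric matrices.
2. For each legal w, compute Π and Z, and run Algorithm 1 on $\Pi\widehat{\mathcal V}$. Pull its outputs back through $X\mapsto\Pi X/Z$ and apply Algorithm 3 to each. Abandon w if a step is undefined or a vertex takes more than $K^C\log(K/\delta)$ draws.
3. Select any w for which the resulting matrices form a basis of $\widehat{\mathcal V}$, each is admissible for its estimated ranking, and these rankings are $\gamma_0$-distinct at width w. Apply Algorithm 3 to these matrices once more and return the results.

**Algorithm 3** PostProcess

*Input:* $X\in\widehat{\mathcal V}$. Replace X by −X if s(X) < 0.

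1. Put $p(i)=\frac12\big(Q+1-\sum_j\operatorname{sign}X(i,j)\big)$ and $\Omega=\{(i,j):|p(i)-p(j)|\ge100L\log Q\}$.
2. Let $X'\in\widehat{\mathcal V}$ minimize $\|(X'-\operatorname{sign}X)_\Omega\|_F$.
3. Return X′, the ranking $\hat\sigma$ that sorts the row sums of sign X′ in decreasing order, and $\hat\phi=(1-x)/(1+x)$, where $x=X'(\hat\sigma^{-1}(1),\hat\sigma^{-1}(2))$.

**Computation and Sample Complexity Bounds** Our main result is the following.

**Theorem 3.** *Let the reference rankings be locally distinct and let N ≥ 2. Let $\delta\in(0,1/2)$ and $Q^{-30}\le\xi\le1/(100L)$. If*
$$M\ge\frac{C\,Q\log(Q/\delta)}{\mu_{\min}^2\,\rho^2\,\xi^2},$$
*then, with probability at least 1−δ, Algorithm 2 returns every $\sigma_k$ exactly and every $\phi_k$ to within 8ξ. Its running time is polynomial in M, Q, K and log(1/δ).*

For uniform μ, the explicit dependence on Q is $Q^5\log Q$, compared with at least $Q^{12}$ in Theorem 3 of [1].

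The recovery of the rankings uses only two properties of a component: the margin 1/(2L) and the tail bound of Proposition 1. It therefore holds for any distributions over rankings with these properties. Examples are Plackett–Luce components, as in [16], whose consecutive log-scores differ by at least 2/L.

## 4 Lower Bounds

**Theorem 4.** *Fix K and a common dispersion φ < 1. Let $Q\to\infty$ and $w=\lceil Q^{1/4}\rceil$. In each case below there are two M4s, with different sets of reference rankings and with full-rank priors not depending on Q, whose data distributions are within $MNe^{-\sqrt Q/(2L)}$ in total variation. If φ = 0, the distributions are identical.*

*a) K ≥ 3 is odd, N is arbitrary, and both models are (1+o(1))-distinct at width w, with all pairwise overlaps at the widths $w_t$, t < T, at most 2/K.*

*b) K ≥ 2, N = 1, and both models are o(1)-distinct at width w.*

Thus $\gamma_0$ cannot be replaced by any constant above 1, and the second comparison is necessary.

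The results have two limitations. First, the constants and exponents are very large. We establish polynomial learnability and the order of the threshold, and make no claim of practicality. Second, local distinctness is not necessary for every individual instance. Two noiseless rankings that differ by one adjacent swap are separable but have overlap near 1.

## Appendix: Proofs

### A. Proposition 1 and the spectrum of a ranking

**Proof of Proposition 1.** The case $\phi_k=0$ is trivial. Exchanging i and j maps the rankings that invert this pair bijectively onto the others, and lowers the distance to $\sigma_k$ by at least one. The decrease is exactly one if d = 1. This gives a).

The probability of the correct order is $\frac{d+1}{1-\phi_k^{d+1}}-\frac d{1-\phi_k^d}$ ([12]; see [5, §1.3]). Write $\phi_k=e^{-b}$, so that b ≥ 1/L, and let $u(x)=x/(e^x-1)$. The probability of inversion is $(u(bd)-u(bd+b))/b$, which equals −u′(x) for some x ≥ bd. Part b) follows from
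$$-u'(x)=\frac{xe^x-e^x+1}{(e^x-1)^2}\le\frac x{e^x-1}\le e^{-x/2}.\qquad\square$$

**Spectrum.** Index the items by position. For odd m let $z=e^{\pi m\sqrt{-1}/Q}$, so that $z^Q=-1$. Then
$$\sum_b\operatorname{sign}(b-a)z^b=z^a\sum_{d=1}^{Q-1}z^d=z^a\,\frac{1+z}{1-z}.$$
Hence $S_\sigma$ has mutually orthogonal invariant planes, indexed by the odd *frequencies* $1\le m<Q$, and vanishes on their orthogonal complement. On plane m it is a quarter turn multiplied by
$$s_m=\cot\frac{\pi m}{2Q}\le\frac{2Q}{\pi m}.$$
Its j-th singular value is therefore at most 2Q/j. Also $\|S_\sigma\|_*\le Q\log Q$, since Q is large whenever a legal width exists.

By convexity, $\|A_k\|_*\le Q\log Q$. By Proposition 1 b), the absolute row and column sums of $A_k-S_{\sigma_k}$ are at most 8L, and so is its operator norm. Every X with $\|X-A_k\|_F\le1$ is thus admissible for $\sigma_k$.

Let $D_{\sigma,v}$ be the projector onto the planes of $S_\sigma$ with $m\le Q/v$.

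**Lemma 3.** *For integers $2\le v\le Q$, $\operatorname{tr}(D_{\sigma,v}D_{\sigma',v})\le50\,(Q/v)\,\omega_v(\sigma,\sigma')$.*

*Proof.* Index by position in σ, and extend $x\in\mathbb R^Q$ by x(a+Q) = −x(a). Let $\bar x(a)=\frac1v\sum_{d=0}^{v-1}x(a+d)$. This averaging is diagonal in the basis $(z^a)_a$. For $|m|\le Q/v$ its multiplier has modulus
$$\frac{\sin(\pi mv/2Q)}{v\sin(\pi m/2Q)}\ge\frac2\pi .$$
Hence $\|\bar x\|^2\ge(4/\pi^2)\|D_{\sigma,v}x\|^2$.

Split each window that wraps around into its two pieces. This gives
$$\|\bar x\|^2\le\frac2{v^2}\sum_I\Big(\sum_{a\in I\cap[Q]}x(a)\Big)^2=2x^\top G_\sigma x,$$
where I ranges over all integer intervals of length v, and $G_\sigma(i,j)=(v-|\sigma(i)-\sigma(j)|)_+/v^2$. Thus $D_{\sigma,v}\preceq5G_\sigma$. The trace is at most $25\operatorname{tr}(G_\sigma G_{\sigma'})\le25\cdot2vQ\,\omega_v/v^2$. □

### B. Proof of Theorem 2

Write $S_\sigma=S_\sigma^{\rm lo}+S_\sigma^{\rm mid}+S_\sigma^{\rm hi}$, according to whether $m\le Q/w_T$, $Q/w_T<m\le Q/w$, or $m>Q/w$. The middle part lives on the bands
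$$\Delta_{\sigma,t}=D_{\sigma,w_t}-D_{\sigma,w_{t+1}},\qquad0\le t<T.$$
Since $Q/w_T\ge8$, band t has rank $r_t\ge Q/(4w_t)$. Its singular values lie in $[w_t/2,\,3w_t/2]$. So $Z_0=\|S_\sigma^{\rm mid}\|_*$, which does not depend on σ, satisfies
$$Z_0\ge\sum_tr_tw_t/2\ge TQ/8.\tag{5}$$

**Step 1: the filter.** We use the following result of [17]. Given linear optimization over a compact set spanning $\mathbb R^K$, one can find in polynomial time K elements of the set such that every element is a combination of them with coefficients in [−2, 2]. Apply it to $\mathcal B=\{X\in\mathcal V:\|X\|_*\le2Q\log Q\}$, obtaining $X_1,\dots,X_K$.

For v > 0, let $P_v$ project onto the span of all left singular vectors of $X_1,\dots,X_K$ with singular value above v/(2K). Then
$$\operatorname{rank}P_v\le\kappa Q/v,\qquad\|(I-P_v)X\|\le v\quad(X\in\mathcal B).$$
The range of $P_{w_T}$ lies in that of $P_w$. Define
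$$\Pi=P_w-P_{w_T},\qquad Z=Z_0+10Q\log\kappa.$$

We claim that every $X\in\mathcal V$ admissible for σ satisfies
$$\|\Pi X-S_\sigma^{\rm mid}\|_*\le10Q\log\kappa.\tag{6}$$
This implies a). To prove it, drop the subscript σ and write
$$\Pi X-S^{\rm mid}=\Pi(X-S)+\Pi S^{\rm lo}-(I-P_w)S^{\rm mid}+\Pi S^{\rm hi}-P_{w_T}S^{\rm mid}.$$
Note that $\|(I-P_v)S\|\le v+9L\le2v$ for v ≥ w, and that each part of S is S times a projector. We bound the five nuclear norms.

- The first term has rank at most κQ/w and operator norm at most 9L. It contributes at most Q.
- The second and third have rank at most 2Q/v and operator norm at most 2v, with $v=w_T$ and $v=w$ respectively. Each contributes at most 4Q.
- The fourth and fifth have rank at most κQ/v and j-th singular value at most min(v, 2Q/j), with $v=w$ and $v=w_T$ respectively. Each contributes at most $Q+2Q(1+\log\kappa)$.

The total is at most $15Q+4Q\log\kappa$. Since κ ≥ 16, this proves (6).

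**Step 2: separating the middle bands.** We construct $\Lambda_k\succeq0$ with $\sum_k\Lambda_k\preceq I$, such that $\Lambda_k$ is nearly the identity on the bands of $\sigma_k$. This step and the next adapt decoding and gentle-measurement arguments from quantum information theory [18, 19].

Put $\Delta_{k,t}=\Delta_{\sigma_k,t}$. Order the pairs (k,t) by decreasing t, breaking ties by k. Let $\Sigma_{k,t}$ be the sum of the projectors that precede $\Delta_{k,t}$. Different bands of one ranking are orthogonal, so Lemma 3 gives
$$\operatorname{tr}(\Delta_{k,t}\Sigma_{k,t})\le\sum_{l\ne k}\operatorname{tr}(D_{\sigma_k,w_t}D_{\sigma_l,w_t})\le50\gamma_0Q/w_t\le200\gamma_0r_t.$$
Let $\eta=\sqrt{200\gamma_0}$ and $\psi(x)=x/(x+\eta)$, which is operator monotone on [0,∞). Define
$$\Lambda_{k,t}=\psi(\Sigma_{k,t}+\Delta_{k,t})-\psi(\Sigma_{k,t})\succeq0,\qquad\Lambda_k=\sum_t\Lambda_{k,t}.$$
The sum over all (k,t) telescopes, so $\sum_k\Lambda_k\preceq I$. We have $\psi(\Sigma+\Delta)\succeq\psi(\Delta)=\Delta/(1+\eta)$ and $\psi(\Sigma)\preceq\Sigma/\eta$. Therefore
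$$\operatorname{tr}\big(\Delta_{k,t}(I-\Lambda_k)\big)\le(\eta+200\gamma_0/\eta)\,r_t\le30\sqrt{\gamma_0}\,r_t.\tag{7}$$

**Step 3: dual vectors.** Fix k. Write $S=S_{\sigma_k}^{\rm mid}=J_k|S|$, where the partial isometry $J_k$ commutes with |S|. Since $|S|\preceq\sum_t\frac32w_t\Delta_{k,t}$, (5) and (7) give $\operatorname{tr}((I-\Lambda_k)|S|)\le90\sqrt{\gamma_0}Z_0$. By Cauchy–Schwarz and $(I-\Lambda_k)^2\preceq I-\Lambda_k$,
$$\|(I-\Lambda_k)S\|_*\le\big\|(I-\Lambda_k)|S|^{1/2}\big\|_F\,\big\||S|^{1/2}\big\|_F\le10\gamma_0^{1/4}Z_0.$$
The same bound holds for $S(I-\Lambda_k)$. Put $Y_k=\Lambda_kJ_k\Lambda_k$. Then $\|Y_k\|\le1$ and
$$\langle Y_k,S\rangle=\langle J_k,\Lambda_kS\Lambda_k\rangle\ge(1-20\gamma_0^{1/4})Z_0.$$
With (5) and (6), this yields
$$\|B_k\|_*\le1,\qquad\langle Y_k,B_k\rangle\ge1-20\gamma_0^{1/4}-\frac{160\log\kappa}T\ge1-\varepsilon/3,\tag{8}$$
for $\gamma_0$ small enough and $C_0$ large enough.

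**Step 4: proof of b).** Write $Y_l=\sum_af_{l,a}g_{l,a}^\top$, using the columns of $\Lambda_lJ_l$ and of $\Lambda_l$. Both $\sum_{l,a}f_{l,a}f_{l,a}^\top$ and $\sum_{l,a}g_{l,a}g_{l,a}^\top$ are at most $\sum_l\Lambda_l^2\preceq I$. Cauchy–Schwarz gives
$$\sum_l|\langle Y_l,X\rangle|\le\|X\|_*\tag{9}$$
for rank-one X, and hence for all X.

Let $\Gamma_{lk}=\langle Y_l,B_k\rangle$. By (8) and (9), each column of Γ−I has ℓ₁ norm at most 2ε/3. Thus $\|\Gamma^{-1}\|_{1\to1}\le1+\varepsilon$, and
$$\Big\|\sum_kc_kB_k\Big\|_*\ge\|\Gamma c\|_1\ge\|c\|_1/(1+\varepsilon).$$
The upper bound in (3) is the triangle inequality. The Frobenius bound follows from $\|\Pi X\|_*\le\sqrt{\kappa Q/w}\,\|X\|_F$ and Z ≥ 2Q.

**Step 5: proof of c).** A representation (2) gives $\|\Phi(X)\|_*\le t\|X\|_*$, again by Cauchy–Schwarz on rank-one matrices. This proves the lower bound.

For the upper bound, put $\Phi_l=\sum_k(\Gamma^{-1})_{kl}\Phi(B_k)$. Then $\Phi(X)=\sum_l\langle Y_l,X\rangle\Phi_l$ on $\mathcal U$, and
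$$\|\Phi_l\|_*\le t:=(1+\varepsilon)\max_k\|\Phi(B_k)\|_*.$$
Use a singular value decomposition to write $\Phi_l=\sum_bu_{l,b}v_{l,b}^\top$, with $\sum_b\|u_{l,b}\|^2=\sum_b\|v_{l,b}\|^2\le t$. The matrices $F_{l,a,b}=u_{l,b}f_{l,a}^\top$ and $G_{l,a,b}=v_{l,b}g_{l,a}^\top$ satisfy (2). □

### C. Proof of Lemma 2

**Accepted points are near vertices.** Let $X=\sum_kx_kB_k$ be accepted, and put $h_k=h(B_k)$. Since $\|x\|_1\le1+\varepsilon$ and $\sum_kx_kh_k=1$, some k has $|h_k|\ge1-\varepsilon$. Test (ii), with (3) and (4), gives
$$|h_k|+\frac{\|e_k-h_kx\|_1}{1+\varepsilon}\le1+10\varepsilon.$$
Hence $\|e_k-h_kx\|_1\le11\varepsilon(1+\varepsilon)$ and $\big||h_k|-1\big|\le10\varepsilon$. So x is within $21\varepsilon(1+\varepsilon)<0.03$ of $\pm e_k$. By (3), such a point passes test (i) exactly when k is new.

**Some remaining vertex is nearly orthogonal to the others.** Let $\mathcal I$ be the set of the d indices not yet found. A linear map Φ that vanishes on the list satisfies
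$$\|\Phi(B_j)\|_*\le0.03\max_k\|\Phi(B_k)\|_*\qquad(j\notin\mathcal I).\tag{10}$$
In particular, a functional that vanishes on the list and on $\{B_k:k\in\mathcal I\}$ is zero. So the vectors $q(B_k)$, $k\in\mathcal I$, form a basis of $\mathbb R^d$.

Some positive definite $W_0$ makes this basis orthonormal. By (4) and (10), $W_0/(1+\varepsilon)$ is feasible in step 1. The vectors $t_k=Wq(B_k)$ therefore satisfy
$$\|t_k\|\le1,\qquad|\det(t_k)_{k\in\mathcal I}|\ge(1+\varepsilon)^{-d}>0.995^d.\tag{11}$$
We claim that some $k\in\mathcal I$ has $\|t_k\|\ge0.9$ and $|\langle t_k,t_l\rangle|\le0.2$ for all other $l\in\mathcal I$.

Suppose not, and run Gram–Schmidt on these vectors in a uniformly random order. A vector has residual at most $\sqrt{0.96}$ if it is shorter than 0.9, or if it follows a vector with which its absolute inner product exceeds 0.2. Each vector is in one of these cases with probability at least 1/2. In some order, then, at least d/2 residuals are at most $\sqrt{0.96}$. The absolute determinant is at most $0.96^{d/4}<0.99^d$, contradicting (11).

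**That vertex is hit often enough.** Take this k. Write $g=z\,t_k/\|t_k\|+g'$, with $g'\perp t_k$ independent of z, and let $b=\sqrt{2\log4K}$. With probability at least $\frac12\Pr(z\ge5b)\ge K^{-C}$, we have z ≥ 5b and $|\langle g',t_l\rangle|\le b$ for all l.

On this event, the values $f_l=\langle g,t_l\rangle$ satisfy $f_k\ge4.5b$ and
$$|f_l|\le f_k/4+b\le f_k/2\qquad(l\in\mathcal I\setminus\{k\}).$$
By (10), $|f_l|\le f_k/2$ also holds for $l\notin\mathcal I$. Since $B_k$ is feasible in step 2, the maximizer has coefficients x with
$$x_k+\tfrac12\sum_{l\ne k}|x_l|\ge1,\qquad\|x\|_1\le1+\varepsilon.$$
So $\sum_{l\ne k}|x_l|\le2\varepsilon$ and $x_k\ge1-\varepsilon$, and test (i) is passed. For test (ii), take $h(\sum_lc_lB_l)=c_k/x_k$. By (4), the map has
$$\nu\le(1+\varepsilon)\frac{1+2\varepsilon}{1-\varepsilon}\le1+5\varepsilon.\qquad\square$$

### D. Proof of Theorem 3

Let w be a legal width at which the true rankings are $\gamma_0$-distinct.

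**The span.** The proof of (3) uses only that the $H_k$ are admissible elements of $\mathcal V$. Apply it to the $A_k$, in any K-dimensional space containing them. It shows that the smallest singular value of $\mathcal A$ is at least $\sqrt Q$.

Put $n=M\mu_{\min}^2/2$. By a Chernoff bound, with probability at least 1−δ/4, every ordered choice of two pairs is shown to at least n users. Condition on the pairs shown.

The errors in the product entries of the estimate $\hat E$ are then independent, centered and sub-Gaussian with variance proxy 1/n. An r×r matrix with such entries has norm at most $C(\sqrt r+u)/\sqrt n$ with probability at least $1-2e^{-u^2}$ [20, Theorem 4.4.5]. Hoeffding's inequality handles the remaining row and column. So, with probability at least 1−δ/2 overall,
$$\|\hat E-E\|\le CQ\sqrt{\log(Q/\delta)/n}.$$

Let $\hat P$ project onto the top K left singular vectors of $\hat E$. Since E has rank K, $\|(I-\hat P)E\|\le2\|\hat E-E\|$. By (1), $\alpha_k=E\mathcal A(\mathcal A^\top\mathcal A)^{-1}R^{-1}e_k$. Therefore
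$$\|\hat P\alpha_k-\alpha_k\|\le\frac{2\|\hat E-E\|}{\rho\sqrt Q}\le\xi/2.$$

Let $H_k$ be the skew-symmetric matrix encoded by $\hat P\alpha_k$. Then $\|H_k-A_k\|_F\le\xi$, so $H_k$ is admissible for $\sigma_k$. By (3), the $H_k$ are linearly independent. They thus form a basis of $\widehat{\mathcal V}$, the functional s is well defined, and $|s(H_k)-1|\le\xi$.

**Post-processing.** We show that if the input X of Algorithm 3 has coefficients within ℓ₁ distance 0.03 of $\pm e_k$ in this basis, then
$$\|X'-A_k\|_F\le4\xi.\tag{12}$$

The functional s corrects the sign. After that, X is entrywise within 0.05 of $A_k$. By Proposition 1 b), sign X agrees with $S_{\sigma_k}$ on all pairs at least 4L positions apart. Hence $|p(i)-\sigma_k(i)|\le8L$ for every i.

Pairs in Ω are thus at least 80L log Q positions apart, which gives
$$\|(\operatorname{sign}X-H_k)_\Omega\|_F\le2Q^{-39}+\xi\le1.5\xi.$$
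Write $U=X'-H_k=\sum_lc_lH_l$. Least squares is an orthogonal projection, so $\|U_\Omega\|_F\le1.5\xi$.

Each row has at most 250L log Q entries outside Ω, and each entry of U is at most $1.01\|c\|_1$ in absolute value. By (3) and the legality of w,
$$\|U_{\Omega^c}\|_F\le1.01\sqrt{250LQ\log Q}\,\|c\|_1\le\tfrac12\sqrt{Qw/\kappa}\,\|c\|_1\le\tfrac12\|U\|_F.$$
So $\|U\|_F\le3\xi$, which proves (12).

Since 4ξ < 1/(2L), Proposition 1 a) gives $\operatorname{sign}X'=S_{\sigma_k}$, and hence $\hat\sigma=\sigma_k$. The map $x\mapsto(1-x)/(1+x)$ is 2-Lipschitz on [0,∞), so $|\hat\phi-\phi_k|\le8\xi$.

**Choice of width.** By Lemma 2, the run at the true w finishes within its limit with probability at least 1−δ/2. By (12), it then passes the checks in step 3 of Algorithm 2.

Now suppose that some width w′ passes these checks, with matrices $X_k'=\sum_l\Theta_{lk}H_l$. Theorem 2 a) and b) at width w show that every column of Θ has ℓ₁ norm at most 1+ε. At width w′, with the roles of the two bases exchanged, they show the same for $\Theta^{-1}$. For each l,
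$$1=\sum_k\Theta_{lk}(\Theta^{-1})_{kl}\le(1+\varepsilon)\max_k|\Theta_{lk}|.$$
So some column of Θ is within 3ε of $\pm e_l$, and different l give different columns. By (12), the last application of Algorithm 3 returns the correct components.

**Running time.** There are at most Q widths and polynomially many draws. Every optimization is a semidefinite, maximum-determinant or least-squares program of polynomial size. In Frobenius-orthonormal coordinates, the nuclear norm and ν are within polynomial factors of Euclidean norms. The ellipsoid method therefore solves these programs in polynomial time to any inverse-polynomial accuracy, which the slack in Appendix C absorbs. □

### E. Proof of Lemma 1

Take $w=\lceil L(K\log Q/\delta)^{C'}\rceil$ with C′ a large constant, and then take C much larger. Since $2^T\le2(K\log Q)^{C_0}$, this w is legal.

The terms with i = j contribute at most $K/(2w)\le\gamma_0/2$ to each sum in Definition 1. Let O be the contribution of the terms with i ≠ j, summed over all k ≠ l and t < T. It suffices to show that $O\le\gamma_0/2$.

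a) For each k and t, divide [0,1] by a grid of spacing $2w_t/Q$. By a Chernoff bound, every full cell contains at least $w_t$ of the k-th scores, except with total probability $KTQe^{-w/4}\le\delta/2$. On this event, items fewer than $w_t$ positions apart have scores within $h=4w_t/Q$.

By Young's inequality, two independent items are within h in two given scores with probability at most $(2h)^2\int p^2\le64bw_t^2/Q^2$. The expectation of O restricted to this event is therefore at most $32K^2bw_T/Q\le\gamma_0\delta/4$. Markov's inequality finishes the proof.

b) Fix i ≠ j. Given $\sigma_k$ and $\sigma_l(j)$, the position $\sigma_l(i)$ is uniform on at least Ly−1 values. Each near-tie of $\sigma_k$ at width $w_t$ is thus a near-tie of $\sigma_l$ with probability at most $2w_t/(Ly-1)$. Hence $\mathbb EO\le2K^2w_T/(Ly-1)\le\gamma_0\delta/2$, and Markov's inequality applies again. □

### F. Proof of Theorem 4

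Independent rearrangements of disjoint blocks also underlie the lower bounds of [4, 5]. We arrange them so that two rankings share at most one block.

**Construction.** Fix n ≥ 2. Divide the positions into n blocks of nearly equal length, indexed by $b\in\mathbb Z_n$ and separated by buffers of length $\lceil\sqrt Q\rceil$. All rankings assign the same items to each block and agree on the buffers.

Draw independent uniform orders $\pi_{b,p}$ of block b, for $p\in\mathbb Z_n$. In block b, let $\sigma_p^+$ use $\pi_{b,p}$, and let $\sigma_p^-$ use $\pi_{b,p+b}$. Rankings of the same sign share no block order. Rankings of opposite signs share exactly one.

**Overlaps.** For large Q we have $w_T\le\sqrt Q$. Classify the pairs (i,j) counted in $\omega_{w_t}$.

- Those with i = j, or with i in a buffer, contribute o(1).
- Those with i in a shared block contribute at most 1/n.
- The rest contribute $O(nw_t/Q)$ in expectation, as in Lemma 1 b). Summed over t and all pairs of rankings, this is o(1).

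We can therefore fix the orders so that overlaps are o(1) within a sign and at most 1/n+o(1) across signs. In particular, the 2n rankings are different.

**A linear relation.** Let $A_p^\pm$ be the corresponding mean matrices. Unless i and j lie in two different blocks, the entry (i,j) depends on the order of at most one block. Each sign uses each order of that block once, so these entries have equal sums over the two signs. Items in different blocks are at least $\sqrt Q$ positions apart, in the same order in all rankings. By Proposition 1 b),
$$\max_{i,j}\Big|\sum_pA_p^+(i,j)-\sum_pA_p^-(i,j)\Big|\le2ne^{-\sqrt Q/(2L)}.\tag{13}$$
The left side is zero if φ = 0.

**Part a).** Let K = 2n−1. The first model uses all rankings except $\sigma_0^+$. Its prior is uniform on those θ for which $\sigma_0^-$ has the smallest weight among the minus rankings. Call this weight τ, so that τ ≤ 1/n. The region is full-dimensional in the simplex, so the prior has full rank.

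Obtain θ′ by adding τ to every plus weight and subtracting τ from every minus weight. Then θ′ is a probability vector on all rankings except $\sigma_0^-$, and its law defines the second model. The map θ ↦ θ′ is linear and invertible, so this prior also has full rank.

In both models, overlaps are at most 2/(K+1)+o(1), and each sum in Definition 1 is at most 1+o(1). By (13), each comparison can be coupled across the two models with failure probability at most $e^{-\sqrt Q/(2L)}$. A union bound over the MN comparisons gives the claim.

**Part b).** Let K = n. One model uses the plus rankings and the other the minus rankings, each with the uniform prior on the simplex. Both are o(1)-distinct. The law of a single comparison depends only on $\frac1n\sum_pA_p^\pm$, so (13) gives the same coupling. □
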